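# Adversarial-Task LoRA: One Initialization for All Tasks in the Regularized NTK Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

The prediction alignment problem of Zheng and Proutiere asks for the LoRA initialization whose trained predictor is closest to that of full fine-tuning. Their solution treats one layer and one task, and needs the curvature to be an exact Kronecker product. We study the problem in the NTK regime, with a ridge penalty and in the worst case over tasks, and we assume nothing about the Jacobian.

Let $\varepsilon_r$ be the worst relative alignment error of an oracle that sees each regression task and then picks the best update of total rank $r$. For every $\varepsilon>\varepsilon_r$, we construct without labels one initialization of linearized LoRA, of total rank at most $4r(1+\varepsilon_r)\varepsilon/(\varepsilon-\varepsilon_r)$. Its relative error is at most $\varepsilon$ on every task, under the squared or the cross-entropy loss. The rank bound is optimal up to rounding and the factor $4(1+\varepsilon_r)$.

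Although the oracle's problem is NP-hard, a randomized algorithm attains these bounds up to any fixed tolerance. Its expected number of iterations is polynomial in the rank bound and in $\varepsilon^{\pm1}$. The main tool is a dimension-free, stable form of Flanders' lemma on spaces of low-rank matrices, with the best possible constant over $\mathbb C$.

## 1 Introduction

LoRA [2] confines fine-tuning to a small set of weight updates, which near the pretrained model is determined by the initialization. Methods such as LoRA-GA [3] and LoRA-One [4] choose it from the first gradient of the task. Zheng and Proutiere [1] proposed to judge it instead by the distance between the trained predictor and that of full fine-tuning (FFT). For the squared loss, they showed that an SVD of a whitened gradient is optimal, provided that the K-FAC approximation [5] of the curvature is exact.

That hypothesis discards the dependence between activations and backpropagated derivatives, and it simplifies the interactions between tokens. Their analysis also takes the layers one at a time and replaces cross-entropy by a quadratic model. Without Kronecker structure, even the best rank-one update is NP-hard to find [6]. This leads to the question we address: *for an arbitrary Jacobian, how much rank does a LoRA initialization need in order to match full fine-tuning, and can such an initialization be found efficiently?*

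We answer it for the ridge-regularized problem in the NTK regime, when the match is required for all tasks on the given inputs. The benchmark is an oracle that may choose a new rank-$r$ update, with new subspaces and a new split of the rank between layers, for each task. When this oracle has small worst-case error, one fixed initialization of rank $O(r)$ has comparable worst-case error. We prove the following.

(a) **Alignment for every Jacobian.** Theorem 4.5 gives the bound stated in the abstract. For example, suppose the oracle has relative error at most $\varepsilon/2\le1/2$ on all regression tasks. Then one label-free initialization of total rank at most $12r$ has relative error at most $\varepsilon$ for all nonnegative convex 1-smooth losses. All interactions between samples, tokens and layers are kept, and cross-entropy is treated exactly.

(b) **A stable Flanders lemma.** Suppose that a complex linear map sends every unit vector within squared Frobenius distance $\sigma$ of a matrix of rank $r$. For every $R\ge r$, it then sends every unit vector within squared distance $\frac{R+1}{R+1-r}\sigma$ of one fixed LoRA space of rank $R$. The constant is sharp (Theorem 4.4).

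(c) **An algorithm and lower bounds.** Adversarial-Task LoRA takes a target error, selects the rank of each layer, and certifies its output (Theorem 5.1). Section 6 shows that our rank bound has the right order when $\varepsilon_r=O(1)$, and that the K-FAC factors alone cannot identify a good initialization.

**Notation.** We write $\|\cdot\|_2$ for the Euclidean norm and the induced operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The singular values of $Y$ are $s_1(Y)\ge s_2(Y)\ge\cdots$. The tail $\tau_r(Y)=\sum_{i>r}s_i(Y)^2$ is the squared distance from $Y$ to the matrices of rank at most $r$. All projections are orthogonal, and $Q^\perp=I-Q$.

## 2 Related work

**Low-rank adaptation.** Work following [1] varies the strength of the whitening [8], uses other curvature statistics [9], or aggregates several gradients [10]. EVA [11] uses the principal directions of the activations and needs no labels. In the NTK regime, random initialization preserves the kernel entrywise [12], and sufficiently large rank removes spurious local minima [13, 14]. Rank–error bounds for a given attention target appear in [15]. We know of no earlier initialization that is provably competitive with the best low-rank updates for an arbitrary Jacobian.

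**Spaces of low-rank matrices.** Flanders [7] showed that if $Y$ has maximal rank in a linear space of matrices, then every element of the space maps $\ker Y$ into $\operatorname{im}Y$. This is the zero-error case of Theorem 4.4. Exact zero blocks can be found by operator scaling [16], and local search approximates the maximal rank [17]. Pisier [18] characterizes row-plus-column decompositions under norm constraints, rather than rank constraints.

Our proof draws on three classical ideas: the maximal-volume principle [19], Weyl's majorization argument [20], and the log-subharmonicity of products of singular values [21]. The constant $\frac{R+1}{R+1-r}$ also governs column selection for a single matrix [22].

## 3 Model and objective

We adapt $p$ weight matrices and collect their updates in a block-diagonal matrix $\Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_p)$. Let $\mathcal W$ be the space of such matrices. Thus $\operatorname{rank}\Delta$ is the total rank over the layers.

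We work in the NTK regime, where $f(W_0+\Delta;x)=f(W_0;x)+J_x\Delta\in\mathbb R^C$. Stacking the $n$ training inputs gives a linear map $J:\mathcal W\to\mathbb R^N$ with $N=nC$, and the kernel $K=JJ^\top$. The map $J$ is arbitrary.

A *task* is a convex function $\ell:\mathbb R^N\to[0,\infty)$ with 1-Lipschitz gradient. It gives the training loss as a function of the change in the outputs. A *regression task* is $\ell(u)=\frac12\|Z-u\|_2^2$, for a residual $Z\in\mathbb R^N$. The summed cross-entropy loss is a task for every choice of labels. Fix $\lambda>0$ and set
$$\mathcal L(\Delta)=\ell(J\Delta)+\tfrac\lambda2\|\Delta\|_F^2 .$$
FFT returns the minimizer $\Delta^\star$ of $\mathcal L$ over $\mathcal W$.

### 3.1 Parameter-efficient fine-tuning

An *initialization* is a pair of block-diagonal matrices $(A_0,B_0)$, with one block per layer. Its *rank* is the sum of the LoRA ranks of the layers. As in [1], the linearized adapter ranges over
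$$\mathcal T=\{B_0\,\Delta A+\Delta B\,A_0\}\subseteq\mathcal W,$$
where $\Delta A$ and $\Delta B$ are block diagonal. This model is exact if $A_0,B_0$ are frozen and the two products are trained as separate branches. LoRA returns the minimizer $\hat\Delta$ of $\mathcal L$ over $\mathcal T$.

Let $Q$ and $P$ project onto the column spaces of $B_0$ and $A_0^\top$. The projection $\Pi$ onto $\mathcal T$ satisfies $\Pi^\perp\Delta=Q^\perp\Delta P^\perp$. We write $K_{\mathcal T}=J\Pi J^\top$.

### 3.2 Objective: prediction alignment on all tasks

Let $D_\ell(u,u')=\ell(u)-\ell(u')-\langle\nabla\ell(u'),u-u'\rangle$. Since $\nabla\mathcal L(\Delta^\star)=0$, the *alignment error* of an update satisfies
$$\mathcal E(\Delta):=\mathcal L(\Delta)-\mathcal L(\Delta^\star)=D_\ell(J\Delta,J\Delta^\star)+\tfrac\lambda2\|\Delta-\Delta^\star\|_F^2. \tag{1}$$

The first term compares predictions on the training set. For regression, it is half the square of the distance studied in [1]. For cross-entropy, it is the sum of the KL divergences from the FFT predictions to those of $\Delta$. The second term controls every unseen input, since $\|J_x(\Delta-\Delta^\star)\|_2\le\|J_x\|_2\|\Delta-\Delta^\star\|_F$.

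**Definition 3.1.** The *relative error* $\varepsilon(A_0,B_0)$ is the least $\varepsilon\ge0$ such that $\mathcal E(\hat\Delta)\le\varepsilon\,\mathcal L(\Delta^\star)$ for every task. The *oracle error* $\varepsilon_r$ is the least $\varepsilon\ge0$ such that
$$\min_{\operatorname{rank}\Delta\le r}\mathcal E(\Delta)\le\varepsilon\,\mathcal L(\Delta^\star)\quad\text{for every regression task.}$$

No method that outputs updates of total rank $r$ has worst-case relative error below $\varepsilon_r$. This includes ordinary bilinear LoRA, with any task-dependent initialization and any optimizer. An initialization of rank $R$ produces updates of rank at most $2R$, so
$$\varepsilon(A_0,B_0)\ge\varepsilon_{2R}. \tag{2}$$
Our main theorem is a converse to (2).

**Remark 3.2.** The penalty $\|\Delta\|_F^2$ may be replaced by $\sum_j\|T_j^{1/2}\Delta_jS_j^{1/2}\|_F^2$, for any positive definite $S_j,T_j$. The corresponding change of variables preserves ranks and LoRA spaces. One may thus penalize the K-FAC estimate of the output drift on reference data, still without any assumption on $J$.

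## 4 Solving the Prediction Alignment Problem without K-FAC

The proofs for this section are in Appendix A.

### 4.1 NTK loss minimizers and the whitened Jacobian

Define the *whitened Jacobian*
$$M=J^\top(K+\lambda I)^{-1/2}:\mathbb R^N\to\mathcal W .$$
We have $\|M\|_2<1$. The matrix $Mw$ is the FFT update for the residual $Z=(K+\lambda I)^{1/2}w$.

**Proposition 4.1.**

(i) For every initialization, $\varepsilon(A_0,B_0)=\delta/(1-\delta)$, where $\delta=\|\Pi^\perp M\|_2^2$. The worst case is attained by a regression task.

(ii) For all $w\in\mathbb R^N$, we have $\tau_r(Mw)\le\frac{\varepsilon_r}{1+\varepsilon_r}\|w\|_2^2$.

By (ii), each $Mw$ is close to a low-rank matrix, whose singular vectors depend on $w$. By (i), we need one pair of subspaces that serves every $w$.

### 4.2 A stable Flanders lemma

In this subsection, $M:\mathbb C^N\to\mathbb C^{m\times d}$ is any linear map. Flanders' argument selects an element of maximal rank. We replace the rank by the following potential.

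**Definition 4.2.** Let $h(x)=x$ for $0\le x\le1$, and $h(x)=1+\log x$ for $x>1$. For $\delta>0$, set
$$\phi(Y)=\sum_ih\big(s_i(Y)^2\big),\qquad\Psi_\delta(w)=\phi(Mw)-\delta\|w\|_2^2 .$$

On large singular values, $\phi$ acts like the logarithm of a determinant, which is unchanged by averaging over a small complex circle. On small singular values it is quadratic, and the average increases. The next lemma shows that this increase dominates the LoRA approximation error.

**Lemma 4.3 (circle inequality).** Let $Y,E\in\mathbb C^{m\times d}$ with $\|E\|_2\le1$. Let $0<\gamma\le1$ and $0<t\le\gamma/2$, and suppose that $Y$ has no singular value in $(\gamma-2t,\gamma)$. Let $Q,P$ project onto the left and right singular vectors of $Y$ with singular value at least $\gamma$. For $\alpha$ uniform on $[0,2\pi]$,
$$\mathbb E\,\phi(Y+te^{i\alpha}E)\ge\phi(Y)+t^2\|Q^\perp EP^\perp\|_F^2 .$$

**Theorem 4.4.** Let $\sigma_r=\max_{\|w\|_2=1}\tau_r(Mw)$ and $\delta>0$. The function $\Psi_\delta$ has a maximizer $w^\star\in\mathbb C^N$. Let $U,V$ contain the $k$ left and right singular vectors of $Mw^\star$ with singular value at least 1.

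(i) The projections $Q,P$ onto the column spaces of $U,V$ satisfy
$$\|Q^\perp(Mv)P^\perp\|_F^2\le\delta\|v\|_2^2\quad\text{for all }v. \tag{3}$$
Moreover, $k\le r\delta/(\delta-\sigma_r)$ for every $r$ with $\sigma_r<\delta$.

(ii) For all integers $R\ge r$, some projections of rank at most $R$ satisfy (3) with $\delta$ replaced by
$$\frac{R+1}{R+1-r}\,\sigma_r .$$
This constant cannot be reduced, for any $R$ and $r$.

(iii) Suppose that $M$ is real, and that $\tau_r(Mw)\le\sigma\|w\|_2^2$ for all real $w$, where $\sigma<\delta$. Then $2k\le4r\delta/(\delta-\sigma)$. The real projections onto the column spaces of $(\operatorname{Re}U\ \ \operatorname{Im}U)$ and $(\operatorname{Re}V\ \ \operatorname{Im}V)$ satisfy (3).

These bounds involve neither the dimensions nor the condition number of $M$. In particular, (ii) with $R=r$ loses only a factor $r+1$ and uses no additional rank.

### 4.3 The adversarial task and near-optimal initialization

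Now let $M$ be the whitened Jacobian, extended to $\mathbb C^N$. We call $w^\star$ the *adversarial task*. Its real and imaginary parts encode two regression tasks, and it depends on no labels. Choose the singular vectors of $Mw^\star$ block by block, and set in each layer
$$B_0=(\operatorname{Re}U\ \ \operatorname{Im}U),\qquad A_0^\top=(\operatorname{Re}V\ \ \operatorname{Im}V). \tag{4}$$

**Theorem 4.5 (main theorem).** In the model of Section 3, let $J$ be any Jacobian, let $\varepsilon>0$, and take $\delta=\varepsilon/(1+\varepsilon)$. The initialization (4) satisfies $\varepsilon(A_0,B_0)\le\varepsilon$, and its rank is at most
$$R_\varepsilon:=\min_{r:\ \varepsilon_r<\varepsilon}\ 4r\,(1+\varepsilon_r)\,\frac{\varepsilon}{\varepsilon-\varepsilon_r}.$$

The theorem also gives a rank-selection rule: each layer receives twice its number of singular values that are at least 1. By (2), if any initialization of rank $R$ has relative error at most $\varepsilon/2\le1/2$, then $R_\varepsilon\le24R$.

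The method also applies to smaller families of tasks, on which the oracle may do much better than $\varepsilon_r$.

**Corollary 4.6.** Let $\mathcal Z=\{\Xi w:\|w\|_2\le1\}$ be a family of residuals, where $\Xi$ is any real matrix with $N$ rows. Let $\beta>0$.

(i) For any $J$, an initialization with relative error at most $\varepsilon$ can be enlarged, by rank at most $4r(1+1/\beta)$, so that
$$\max_{Z\in\mathcal Z}\mathcal E(\hat\Delta)\le(1+\varepsilon)(1+\beta)\max_{Z\in\mathcal Z}\ \min_{\operatorname{rank}\Delta\le r}\mathcal E(\Delta).$$

(ii) Consider the setting of [1]: one layer, $\lambda=0$, and $J^\top J=S\otimes T$. Let $e(Z;A_0,B_0)=\|J(\hat\Delta-\Delta^\star)\|_2$. One initialization of rank at most $8r(1+1/\beta)$ satisfies
$$\max_{Z\in\mathcal Z}e(Z;A_0,B_0)^2\le(1+\beta)\max_{Z\in\mathcal Z}\ \min_{(A,B)\text{ of rank }r}e(Z;A,B)^2 .$$

Finally, small relative error gives alignment during training without any penalty. In that case $1/\lambda$ acts as a time horizon.

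**Proposition 4.7.** Let $\varepsilon(A_0,B_0)\le\varepsilon$. For any task, consider the flows
$$\dot\Delta_t=-J^\top\nabla\ell(J\Delta_t),\qquad\dot{\hat\Delta}_t=-\Pi J^\top\nabla\ell(J\hat\Delta_t),$$
both started at 0. For all $t\ge0$,
$$\|\hat\Delta_t-\Delta_t\|_F^2+2\int_0^tD_\ell(J\hat\Delta_s,J\Delta_s)\,ds\le\varepsilon\,t\,(1+2\lambda t)\,\ell(0).$$

The second flow uses the projected gradient, as in LoRA-Pro [23]. It is ordinary gradient flow on $B_0\Delta A+Q^\perp\Delta BA_0$ once the columns of $B_0$ and $A_0^\top$ are orthonormalized.

## 5 The Adversarial-Task LoRA algorithm

### 5.1 Design choices

The function $\Psi_\delta$ need not be concave, but we do not need its global maximum. The rank bound uses only that $w$ is optimal along its own ray. If the current initialization fails on some task, Lemma 4.3 turns that task into a direction of expected ascent.

### 5.2 Algorithm

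**Input:** $J$, $\lambda$, a target $\varepsilon>0$ and a tolerance $\eta\in(0,1/2]$.

Set $\varepsilon'=(1+\eta)\varepsilon$, $\delta=\frac{\varepsilon}{1+\varepsilon}$, $\delta'=\frac{\varepsilon'}{1+\varepsilon'}$ and $w=0$. Then repeat:

1. Compute the SVD of $Mw$, layer by layer. Keep the $k$ singular pairs with singular value above $1-\eta$, and form $(A_0,B_0)$ by (4).
2. Find a real unit vector $v$ maximizing $\|\Pi^\perp Mv\|_F^2$. If the maximum is at most $\delta'$, return $(A_0,B_0)$.
3. Draw $\alpha$ uniformly from $[0,2\pi]$, and set $w\leftarrow w+\frac{\eta}{2(k+1)}e^{i\alpha}v$.
4. Set $w\leftarrow cw$, where $c\ge0$ maximizes $\Psi_\delta(cw)$.

**Theorem 5.1.** For every $J$, the algorithm stops almost surely. Its output has relative error at most $(1+\eta)\varepsilon$ and rank at most $R_\varepsilon/(1-\eta)^2$. The expected number of updates of $w$ is at most
$$4R_\varepsilon(2R_\varepsilon+1)^2\,\frac{(1+\varepsilon)^2}{\eta^3\varepsilon}\,\log\frac e\delta .$$

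We assume exact arithmetic and exact SVDs. Steps 1 and 2 are SVDs of polynomial size. Given the singular values of $Mw$, Step 4 is a piecewise linear equation in $c^2$. The algorithm needs neither $r$ nor $\varepsilon_r$.

## 6 Lower bounds

**Proposition 6.1.** The following hold already for one layer.

(i) Let $0<\bar\varepsilon<\varepsilon$, and let $r,k$ be integers with $1\le r<k<r\varepsilon/(\varepsilon-\bar\varepsilon)$. There is a Jacobian with $\varepsilon_r=\bar\varepsilon$ for which relative error at most $\varepsilon$ requires rank at least $k$.

(ii) For every $n$, there are $J$ and $\lambda$ such that every initialization of rank $R$ satisfies
$$1+\varepsilon(A_0,B_0)\ge\frac{n}{8R+4}\,(1+\varepsilon_1).$$

(iii) For every $D$, there are $D^2$ datasets with the same K-FAC factors, each admitting an initialization of rank 2 and relative error 0. Every initialization of rank at most $D/2$ has relative error at least $\frac1{4(1+\lambda)}$ on one of them.

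By (i), Theorem 4.5 is tight up to rounding and the factor $4(1+\varepsilon_r)$. By (ii), that factor cannot be replaced by an absolute constant. By (iii), the guarantee requires more information than the K-FAC factors contain. The proofs are in Appendix C.

## 7 Conclusion

In the regularized NTK regime, worst-case prediction alignment needs no Kronecker assumption. Whenever rank-$r$ updates come close to FFT on all regression tasks, the SVD for one adversarial task gives an initialization of rank $O(r)$ that comes close on all tasks.

The comparison is between worst cases, so a task-specific initialization may still do better on a particular task. We do not treat Jacobians that change during training, and we report no experiments. The best constant over $\mathbb R$ and the correct dependence on large $\varepsilon_r$ remain open.

## A Proofs for Section 4

Every task satisfies, for all $u,u'$,
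$$D_\ell(u,u')\ge\tfrac12\|\nabla\ell(u)-\nabla\ell(u')\|_2^2,\qquad\ell(u)\ge\tfrac12\|\nabla\ell(u)\|_2^2. \tag{5}$$
The first inequality is [24, Theorem 2.1.5]. The second follows from $0\le\ell(u-\nabla\ell(u))\le\ell(u)-\frac12\|\nabla\ell(u)\|_2^2$.

### A.1 Proof of Proposition 4.1

(i) We have $M^\top\Pi^\perp M=(K+\lambda I)^{-1/2}(K-K_{\mathcal T})(K+\lambda I)^{-1/2}$. Hence $\theta=1-\delta$ is the largest number with
$$\theta(K+\lambda I)\preceq K_{\mathcal T}+\lambda I. \tag{6}$$

Fix a task, and put $\hat u=J\hat\Delta$ and $g=\nabla\ell(\hat u)$. Optimality on $\mathcal T$ gives $\lambda\hat\Delta=-\Pi J^\top g$, so
$$-\langle g,\hat u\rangle=g^\top K_{\mathcal T}\,g/\lambda=\lambda\|\hat\Delta\|_F^2 .$$
Add the two inequalities in (5) with weights $\theta$ and $1-\theta$, taking $u'=\hat u$. Since $\theta\|a-g\|_2^2+(1-\theta)\|a\|_2^2\ge\theta(1-\theta)\|g\|_2^2$ for every $a$, we get
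$$\ell(J\Delta)\ge\theta\big[\ell(\hat u)+\langle g,J\Delta-\hat u\rangle\big]+\tfrac{\theta(1-\theta)}2\|g\|_2^2 .$$
Completing the square and using (6),
$$\theta\langle g,J\Delta\rangle+\tfrac\lambda2\|\Delta\|_F^2\ge-\tfrac{\theta^2}{2\lambda}g^\top Kg\ge-\tfrac{\theta\lambda}2\|\hat\Delta\|_F^2-\tfrac{\theta(1-\theta)}2\|g\|_2^2 .$$
The last three displays give $\mathcal L(\Delta)\ge\theta\mathcal L(\hat\Delta)$ for all $\Delta\in\mathcal W$. Thus $1+\varepsilon(A_0,B_0)\le1/\theta$.

For a regression task,
$$\mathcal L(\Delta^\star)=\tfrac\lambda2Z^\top(K+\lambda I)^{-1}Z,\qquad\mathcal L(\hat\Delta)=\tfrac\lambda2Z^\top(K_{\mathcal T}+\lambda I)^{-1}Z. \tag{7}$$
By the maximality of $\theta$ in (6), the largest ratio $\mathcal L(\hat\Delta)/\mathcal L(\Delta^\star)$ is exactly $1/\theta$.

(ii) Let $\|w\|_2=1$, $a=(K+\lambda I)^{-1/2}w$ and $Z=(K+\lambda I)a$. Then
$$\Delta^\star=J^\top a=Mw,\qquad\mathcal L(\Delta^\star)=\lambda/2,\qquad\langle a,Z\rangle=\lambda\|a\|_2^2+\|\Delta^\star\|_F^2=1.$$
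Write $\tau=\tau_r(\Delta^\star)$. If $\operatorname{rank}\Delta\le r$, then
$$1=\langle a,Z-J\Delta\rangle+\langle\Delta^\star,\Delta\rangle\le\|a\|_2\|Z-J\Delta\|_2+\big(\|\Delta^\star\|_F^2-\tau\big)^{1/2}\|\Delta\|_F .$$
Cauchy–Schwarz gives $1\le(1-\tau)\cdot2\mathcal L(\Delta)/\lambda$. Minimizing over $\Delta$ yields $1\le(1-\tau)(1+\varepsilon_r)$. ∎

### A.2 Proof of Lemma 4.3

We bound $\phi$ from below by harmonic functions plus the squared norm of a Schur complement.

**Step 1: a scalar inequality.** The function $y\mapsto h(e^y)$ is convex, with derivative $\min(e^y,1)$. Its tangent lines give, for $x>0$ and $0<\theta\le1$,
$$h(x)\ge\theta\log x+c(\theta),\qquad c(\theta):=\theta-\theta\log\theta, \tag{8}$$
with equality when $\theta=\min(x,1)$.

**Step 2: the Schur complement.** After unitary changes of basis, $Y$ is diagonal with nonincreasing nonnegative entries. Let $k=\operatorname{rank}Q$. For $|z|\le t$, split $X(z)=Y+zE$ into blocks after the first $k$ rows and columns. Empty blocks are allowed.

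For $j\le k$, the leading $j\times j$ submatrix of $X(z)$ has least singular value at least $\gamma-t\ge t$. Let $d_j(z)$ be its determinant, with $d_0=1$. The pivots $\pi_j=d_j/d_{j-1}$ are therefore holomorphic and nonzero on a neighborhood of the disc $|z|\le t$, and $\pi_j(0)=s_j(Y)$.

The Schur complement
$$\Sigma(z)=Y_{22}+zE_{22}-z^2E_{21}X_{11}(z)^{-1}E_{12}$$
is holomorphic there too. On the disc, the gap assumption gives $\|\Sigma(z)\|_2\le(\gamma-2t)+t+t=\gamma$.

**Step 3: majorization.** Fix $z$ in the disc. Let $y_1\ge\dots\ge y_q>0$ be the nonzero squared singular values of $\Sigma(z)$, and set
$$(a_1,\dots,a_{k+q})=(|\pi_1(z)|^2,\dots,|\pi_k(z)|^2,y_1,\dots,y_q).$$
Rotate the rows and columns after the $k$-th so that $\Sigma(z)$ becomes diagonal, with ordered entries. By the Schur determinant formula, $a_1\cdots a_j$ is then the squared modulus of the leading $j\times j$ minor of the rotated $X(z)$. Hence
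$$\prod_{i\le j}a_i\le\prod_{i\le j}s_i(X(z))^2\qquad(j\le k+q). \tag{9}$$

Choose $\theta_i=\min(s_i(Y)^2,1)$ for $i\le k$, and $\theta_{k+i}=y_i$ for $i\le q$. The first group lies in $[\gamma^2,1]$ and the second in $(0,\gamma^2]$, so the whole sequence is nonincreasing. Taking logarithms in (9) and summing by parts gives
$$\sum_{i\le k+q}\theta_i\log s_i(X(z))^2\ge\sum_{i\le k+q}\theta_i\log a_i .$$
Now apply (8) to the first $k+q$ terms of $\phi(X(z))$, and drop the remaining nonnegative terms. Since $y_i\log y_i+c(y_i)=y_i$,
$$\phi(X(z))\ge\sum_{i\le k}\big[\theta_i\log|\pi_i(z)|^2+c(\theta_i)\big]+\|\Sigma(z)\|_F^2. \tag{10}$$

**Step 4: averaging over $|z|=t$.** The weights $\theta_1,\dots,\theta_k$ do not depend on $z$, and each $\log|\pi_i|^2$ is harmonic. By the equality case of (8), the sum in (10) has mean $\sum_{i\le k}h(s_i(Y)^2)$.

By Parseval's identity, the last term in (10) has mean at least $\|Y_{22}\|_F^2+t^2\|E_{22}\|_F^2$. Finally, $\|Y_{22}\|_F^2=\sum_{i>k}h(s_i(Y)^2)$ and $\|E_{22}\|_F=\|Q^\perp EP^\perp\|_F$. ∎

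### A.3 Proof of Theorem 4.4

We first isolate the rank bound, which is also used for the algorithm. Put $\mu(w)=\sum_i\min(s_i(Mw)^2,1)$.

**Lemma A.1.** Suppose that $c=1$ maximizes $\Psi_\delta(cw)$ over $c\ge0$. Then $\mu(w)=\delta\|w\|_2^2$, and $\mu(w)\le r\delta/(\delta-\sigma_r)$ whenever $\sigma_r<\delta$.

*Proof.* The function $h$ is $C^1$, with $xh'(x)=\min(x,1)$. The derivative at $c=1$ is therefore $2\mu(w)-2\delta\|w\|_2^2$, and it vanishes. Consequently,
$$\mu(w)\le r+\tau_r(Mw)\le r+\sigma_r\|w\|_2^2=r+\sigma_r\,\mu(w)/\delta .$$
Rearranging proves the bound. ∎

*Proof of the theorem.* The function $\Psi_\delta$ is continuous. It tends to $-\infty$ at infinity, because $\phi$ grows logarithmically. A maximizer $w^\star$ therefore exists.

(i) By homogeneity, assume $\|Mv\|_F\le1$. For small $t>0$, the matrix $Mw^\star$ has no singular value in $(1-2t,1)$. Also, $\mathbb E\|w^\star+te^{i\alpha}v\|_2^2=\|w^\star\|_2^2+t^2\|v\|_2^2$. Lemma 4.3 with $\gamma=1$ gives
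$$0\ge\mathbb E\,\Psi_\delta(w^\star+te^{i\alpha}v)-\Psi_\delta(w^\star)\ge t^2\big(\|Q^\perp(Mv)P^\perp\|_F^2-\delta\|v\|_2^2\big).$$
This is (3). The rank bound follows from $k\le\mu(w^\star)$ and Lemma A.1.

(ii) If $\delta>\frac{R+1}{R+1-r}\sigma_r$, then $r\delta/(\delta-\sigma_r)<R+1$, so $k\le R$. Let $\delta$ decrease to this threshold. The projections of rank at most $R$ form a compact set, so a subsequence converges to the required pair.

For sharpness, let $M$ be an isometry onto all $(R+1)\times(R+1)$ matrices. Then $\sigma_r=\frac{R+1-r}{R+1}$. For any $Q,P$ of rank at most $R$, some matrix $Y$ of unit norm satisfies $Q^\perp YP^\perp=Y$.

(iii) Write $w=x+iy$ with $x,y$ real. Combining the best rank-$r$ approximations of $Mx$ and $My$ gives
$$\tau_{2r}(Mw)\le\tau_r(Mx)+\tau_r(My)\le\sigma\|w\|_2^2. \tag{11}$$
Thus $\sigma_{2r}\le\sigma$, and (i) gives $k\le2r\delta/(\delta-\sigma)$.

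The complex span of $\operatorname{Re}U$ and $\operatorname{Im}U$ contains the columns of $U$, and likewise for $V$. Enlarging the ranges of $Q$ and $P$ cannot increase the left side of (3). ∎

### A.4 Proof of Theorem 4.5

By (3) and the last two sentences of A.3, the initialization (4) satisfies $\|\Pi^\perp M\|_2^2\le\delta$. Proposition 4.1(i) gives $\varepsilon(A_0,B_0)\le\delta/(1-\delta)=\varepsilon$.

Let $\varepsilon_r<\varepsilon$. Such an $r$ exists, since the oracle error vanishes at full rank. By Proposition 4.1(ii), Theorem 4.4(iii) applies with $\sigma=\varepsilon_r/(1+\varepsilon_r)$. The rank is therefore
$$2k\le\frac{4r\delta}{\delta-\sigma}=4r(1+\varepsilon_r)\frac{\varepsilon}{\varepsilon-\varepsilon_r}.$$
Minimizing over $r$ completes the proof. ∎

### A.5 Proof of Corollary 4.6

Apply Theorem 4.4(iii) to a real linear map, with $\delta=(1+\beta)\sigma$. This gives rank at most $4r(1+1/\beta)$ and squared error at most $(1+\beta)\sigma$ on the unit ball. If $\sigma=0$, the same conclusion follows by letting $\delta\downarrow0$ and using compactness.

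(i) Use this statement for the map sending $w$ to the FFT update for the residual $\Xi w$, with $\sigma=\max_{Z\in\mathcal Z}\tau_r(\Delta^\star)$. By (1), the oracle's largest error on $\mathcal Z$ is at least $\lambda\sigma/2$.

Append the resulting factors to the given initialization. The enlarged space $\mathcal T$ satisfies $\|\Pi^\perp M\|_2^2\le\varepsilon/(1+\varepsilon)$, and $\|\Pi^\perp\Delta^\star\|_F^2\le(1+\beta)\sigma$ on $\mathcal Z$.

We may assume $\mathcal T\ne\mathcal W$. Let $G=J^\top J+\lambda I$, so that $\lambda G^{-1}=I-MM^\top$. The dual formula for the distance to a subspace in the $G$-norm gives
$$\mathcal E(\hat\Delta)=\frac12\max_{0\ne Y\perp\mathcal T}\frac{\langle Y,\Delta^\star\rangle^2}{\langle Y,G^{-1}Y\rangle}\le\frac\lambda2(1+\varepsilon)\|\Pi^\perp\Delta^\star\|_F^2 .$$
Combining these bounds proves (i).

(ii) Write the thin eigendecompositions $S=U_SD_SU_S^\top$ and $T=U_TD_TU_T^\top$, and set
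$$F(Z)=D_T^{-1/2}U_T^\top(J^\top Z)\,U_SD_S^{-1/2}.$$
Theorem 4.5(i) of [1] states that $e(Z;A_0,B_0)=\|\tilde Q^\perp F(Z)\tilde P^\perp\|_F$. Here $\tilde Q,\tilde P$ project onto the column spaces of $D_T^{1/2}U_T^\top B_0$ and $D_S^{1/2}U_S^\top A_0^\top$. In particular, $e^2\ge\tau_{2r}(F(Z))$ at rank $r$.

Apply the opening statement to $w\mapsto F(\Xi w)$, with $2r$ in place of $r$. Multiply the resulting bases by $U_TD_T^{-1/2}$ and $U_SD_S^{-1/2}$ to obtain $B_0$ and $A_0^\top$. ∎

### A.6 Proof of Proposition 4.7

Let $E_t=\hat\Delta_t-\Delta_t$, $g_t=\nabla\ell(J\Delta_t)$, $\hat g_t=\nabla\ell(J\hat\Delta_t)$ and $\rho_t=\|\Pi^\perp J^\top\hat g_t\|_F$. Then
$$\dot E_t=-J^\top(\hat g_t-g_t)+\Pi^\perp J^\top\hat g_t .$$
By convexity, $\langle JE_t,\hat g_t-g_t\rangle\ge D_\ell(J\hat\Delta_t,J\Delta_t)\ge0$. Therefore
$$\tfrac12\tfrac d{dt}\|E_t\|_F^2+D_\ell(J\hat\Delta_t,J\Delta_t)\le\|E_t\|_F\,\rho_t .$$
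This first gives $\|E_t\|_F\le b_t:=\int_0^t\rho_s\,ds$. Integrating again bounds the left side of the claim by $b_t^2\le t\int_0^t\rho_s^2\,ds$.

By (6), $\rho_s^2\le\varepsilon\,\hat g_s^\top(K_{\mathcal T}+\lambda I)\hat g_s$. We have $\frac d{ds}\ell(J\hat\Delta_s)=-\hat g_s^\top K_{\mathcal T}\hat g_s$, so $\int_0^t\hat g_s^\top K_{\mathcal T}\hat g_s\,ds\le\ell(0)$. Since the loss decreases, (5) gives $\|\hat g_s\|_2^2\le2\ell(0)$. Hence $\int_0^t\rho_s^2\,ds\le\varepsilon(1+2\lambda t)\ell(0)$. ∎

## B Proof of Theorem 5.1

**Error and rank.** The stopping test and Proposition 4.1(i) give the error bound.

At the start of each iteration, $w$ satisfies the hypothesis of Lemma A.1. That lemma, together with (11) and the computation in A.4, gives $\mu(w)\le R_\varepsilon/2$. Each retained singular value contributes at least $(1-\eta)^2$ to $\mu(w)$. Thus $2k\le R_\varepsilon/(1-\eta)^2$, and in particular $k\le2R_\varepsilon$.

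**Progress.** Suppose that the test fails, and let $t=\eta/(2k+2)$. Divide $(1-\eta,1)$ into $k+1$ open intervals of length $2t$. One of them, say $(\gamma-2t,\gamma)$, contains no singular value of $Mw$. We have $t\le1/4\le\gamma/2$ and $\|Mv\|_F\le1$, so Lemma 4.3 applies with $Y=Mw$ and $E=Mv$.

The singular vectors used in that lemma are among those retained in Step 1. Its remainder term is therefore at least $t^2\|\Pi^\perp Mv\|_F^2>t^2\delta'$. So Step 3 increases $\Psi_\delta$, in conditional expectation, by at least
$$t^2(\delta'-\delta)\ge\frac{\eta^2}{4(2R_\varepsilon+1)^2}\cdot\frac{\eta\varepsilon}{2(1+\varepsilon)^2}=:g .$$
Step 4 cannot decrease it.

**Termination.** At the start of an iteration, write $x_i=s_i(Mw)^2$. Lemma A.1 gives
$$\Psi_\delta(w)=\sum_{x_i>1}\log x_i\le\sum_{x_i>1}\Big(\log\frac1\delta+\delta x_i\Big)\le\mu(w)\log\frac e\delta\le\frac{R_\varepsilon}2\log\frac e\delta .$$
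Here we used $\delta\sum_ix_i\le\delta\|w\|_2^2=\mu(w)$.

The potential starts at 0. If $\nu$ is the number of updates, then $g\,\mathbb E\min(\nu,j)\le\frac{R_\varepsilon}2\log\frac e\delta$ for every $j$. Letting $j\to\infty$ proves the claim. ∎

## C Proof of Proposition 6.1

(i) Let $J=\sqrt a\,\mathrm{Id}$ on $k\times k$ matrices, where $a/\lambda=\bar\varepsilon/(1-r/k)$. The assumption on $k$ gives $a/\lambda>\varepsilon$. For a residual $Z$, viewed as a matrix,
$$\Delta^\star=\frac{\sqrt a}{a+\lambda}Z,\qquad\mathcal L(\Delta^\star)=\frac{\lambda\|Z\|_F^2}{2(a+\lambda)},\qquad\mathcal E(\Delta)=\frac{a+\lambda}2\|\Delta-\Delta^\star\|_F^2 .$$
Hence $\varepsilon_r=\frac a\lambda\max_Z\tau_r(Z)/\|Z\|_F^2=\frac a\lambda(1-r/k)=\bar\varepsilon$.

An initialization of rank below $k$ leaves a nonzero $Z\perp\mathcal T$. On that task its relative error is $a/\lambda>\varepsilon$.

(ii) Take a finite set of unit vectors $u_1,\dots,u_D\in\mathbb R^n$ whose convex hull contains the ball of radius $1/2$. Choose it invariant under signed permutations of the coordinates. On $D\times D$ matrices, let $J\Delta=\sum_j\Delta_{jj}u_j$, and set $\lambda=1/n$. By symmetry, $K=(D/n)I$. So (7) gives $\mathcal L(\Delta^\star)=\|Z\|_2^2/(2D+2)$.

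Write $Z=\sum_jx_ju_j$ with $x_j\ge0$ and $\sum_jx_j=2\|Z\|_2$. The matrix $(\sqrt{x_ix_j})_{i,j}$ has rank at most one, fits $Z$ exactly, and has Frobenius norm $2\|Z\|_2$. Therefore $1+\varepsilon_1\le4(D+1)/n$.

The diagonal matrices $G_i=J^\top e_i$ satisfy $\sum_iG_i^2=I$. For an initialization of rank $R$,
$$\operatorname{tr}K_{\mathcal T}\le\sum_i\big(\|QG_i\|_F^2+\|G_iP\|_F^2\big)\le2R .$$
Thus $K_{\mathcal T}+\lambda I$ has an eigenvalue at most $(2R+1)/n$. By (7), $1+\varepsilon(A_0,B_0)\ge(D+1)/(2R+1)$. Combining the two bounds proves (ii).

(iii) Use the model $f(W;(i,j))=e_i^\top We_j$, with $0\le i,j\le D$. On example $(i,j)$, the layer input is $e_j$ and the backpropagated derivative is $e_i$. The K-FAC factors are the second moments of these vectors, so they depend only on how often each row index and each column index occurs.

Start from the examples $(i,0)$ and $(0,j)$ for $1\le i,j\le D$. For $1\le a,b\le D$, form dataset $(a,b)$ by replacing $(a,0),(0,b)$ with $(a,b),(0,0)$. This preserves all index counts. The initialization $B_0=(e_0\ \ e_a)$, $A_0^\top=(e_0\ \ e_b)$ has $\Pi^\perp J^\top=0$, so its relative error is 0.

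Each dataset has $K=I$. By Proposition 4.1(i), any initialization has relative error at least
$$\frac{\|Q^\perp e_a\|_2^2\,\|P^\perp e_b\|_2^2}{1+\lambda}$$
on dataset $(a,b)$. If its rank is at most $D/2$, averaging gives indices $a,b$ for which both factors in the numerator are at least $1/2$. ∎
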